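# A Characterization of Reflexive Banach Spaces by Iterative Schemes for Zeros of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Banach spaces in which, under every equivalent norm, zeros of accretive operators can be found by some iterative scheme. A scheme is here any deterministic rule that uses finitely many exact values of the operator and its resolvents at each step. We prove that every nonreflexive Banach space has an equivalent norm and a closed subspace $Y$ such that each scheme fails to converge, even weakly, to the unique zero of some affine operator that is $m$-accretive in $Y$. If the space has a basis, $Y$ can be the whole space. No renorming is needed in spaces containing $\ell^1$ isometrically, nor in $c_0$ if the zero is not required to be unique. Together with the recent fixed point theorem for reflexive spaces, this characterizes reflexivity.

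## 1. Introduction

Throughout, $E$ is a real Banach space with normalized duality mapping $J$, and $C\subset E$ is nonempty, closed and convex. An operator $A\subset E\times E$ is called *accretive* when any two pairs $(x,y),(x',y')\in A$ satisfy $\langle y-y',j\rangle\ge0$ for some $j\in J(x-x')$. It is called *$m$-accretive* when, in addition, $I+rA$ is onto for all $r>0$. We say that an accretive operator $A$ is *admissible on $C$* if

$$A^{-1}0\neq\emptyset,\qquad \overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA). \tag{1.1}$$

Each resolvent $J_r=(I+rA)^{-1}$ is then a nonexpansive self-mapping of $C$ whose fixed points are the zeros of $A$.

The basic way to approximate a zero is the proximal point algorithm $x_{n+1}=J_{r_n}x_n$. In Hilbert space, with $\inf r_n>0$, it converges weakly [1] but not always strongly [2]. Following Halpern [3], Kim and Xu [4] in 2005 and Xu [5] in 2006 obtained strong convergence of

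$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n \tag{1.2}$$

in uniformly smooth spaces and in reflexive spaces with a weakly sequentially continuous duality mapping, respectively.

In 2010, Jung [6] treated the composite scheme

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nx_n+(1-\beta_n)J_{r_n}x_n\bigr), \tag{1.3}$$

where $f$ is a contraction or a weakly contractive mapping. He assumed that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $\inf r_n>0$ and $r_{n+1}-r_n\to0$. Under these conditions he proved strong convergence for all admissible operators in three classes of smooth reflexive spaces. In 2017, Aoyama and Toyoda [7] showed that (1.2) needs only $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$ in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

The schemes and control conditions vary in these theorems, but the space is always reflexive. Results in other spaces use a substitute, such as compactness of the domain [8].

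In the opposite direction, Fonf, Lin and Wojtaszczyk [9] proved in 2001 that every nonreflexive space with a basis carries a power-bounded operator that is not mean ergodic. Mugnolo [10] proved the semigroup analogue. These theorems rule out particular averaging procedures, but they do not make a fixed point hard to find, since the origin is one. For a fixed, known injective linear operator on a separable space and an inexact right-hand side, the theory of ill-posed problems has a different dividing line: all such equations are regularizable exactly when the space is quasi-reflexive [11, 12]. Neumann [13] studied the computational difficulty of fixed point problems in uniformly convex spaces. To our knowledge, the following question has not been answered.

**Question.** In which Banach spaces does there exist an iterative scheme, of any form and with any choice of parameters, that converges to a zero of every admissible operator?

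We answer this question when it is posed for all equivalent norms. The main results, Theorems 1 and 2, show that every nonreflexive space can be renormed so that no deterministic scheme succeeds. The scheme may know the norm, choose its parameters adaptively, leave the convex hull of the previous iterates, and process exact answers in a discontinuous or noncomputable way. It still fails for a uniquely solvable equation $Lx=b$, where $L$ is a compact accretive linear operator on a fixed closed subspace. Quasi-reflexive spaces, such as James's space, are included.

In reflexive spaces, a short search argument based on the fixed point theorem of [14] provides a convergent scheme, so we obtain a characterization of reflexivity (Theorem 3). We also prove that all schemes fail in the usual norms of $\ell^1$, $L^1[0,1]$ and $C[0,1]$, for operators on a subspace (Corollary 1), and in the usual norm of $c_0$, for operators on the whole space (Theorem 4).

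We take from [9] the idea of starting from a badly behaved basis and renorming by a supremum over orbits. Building the operator while the scheme runs is the resisting oracle technique of [15], and forcing an algorithm to oscillate is a standard device in [16]. The difficulty here is to move the zero a long way infinitely often, while preserving every exact answer already given, accretivity in one fixed norm, and the existence of a zero in the limit.

## 2. Preliminaries and Lemmas

A *scheme on $C$* is a rule which, for each $k\ge0$, assigns to the list $(a_0,\dots,a_{k-1})$ of previous answers an *iterate* $x_k\in E$ and a *query* $(v_k,r_k)\in C\times[0,\infty)$. When the scheme is run on $A$, the next answer is

$$a_k=J_{r_k}v_k\quad\text{if }r_k>0,\qquad a_k=Av_k\quad\text{if }r_k=0. \tag{2.1}$$

Nothing else is assumed about the rule. A procedure with finitely many evaluations between consecutive iterates takes this form if its iterates are repeated. Thus (1.2), (1.3) and their inertial, restarted and adaptive variants are schemes.

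For a closed subspace $Y$ of $E$, let $\mathcal A(Y)$ be the set of bounded accretive linear operators on $Y$. For $L\in\mathcal A(Y)$ and $b\in Y$, we write $L-b$ for the operator $x\mapsto Lx-b$ with domain $Y$. Since $\|(I+rL)x\|\ge\|x\|$ for $r\geq0$, the method of continuity shows that $I+rL$ is invertible. Hence $L-b$ is $m$-accretive in $Y$. By the Hahn–Banach theorem it is accretive in $E$, so it is admissible on $Y$ whenever $b\in R(L)$.

A Schauder basis $\{e_i\}$ is *boundedly complete* if every series $\sum a_ie_i$ with bounded partial sums converges. The first part of the next lemma is due to Pełczyński [17] and the second to Zippin [18].

**Lemma 1.** *Every nonreflexive Banach space has a nonreflexive closed subspace with a basis. Every nonreflexive Banach space with a basis has a basis that is not boundedly complete.*

**Lemma 2.** *An equivalent norm $|\cdot|$ on a closed subspace $Y$ of $E$ extends to an equivalent norm on $E$.*

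This is standard: if $|y|\le c\|y\|$ on $Y$, take $\inf\{|y|+c\|x-y\|:y\in Y\}$.

The following is the main theorem of the preprint [14]. We use it only for the implication (a)$\Rightarrow$(b) of Theorem 3.

**Lemma 3.** *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.*

The next lemma says that one query cannot uncover a zero lying outside a certain finite-dimensional subspace.

**Lemma 4.** *Let $L\in\mathcal A(Y)$ and $Lp=b$. Let $Z\subset Y$ be a finite-dimensional subspace and $(v,r)$ a query. Suppose that*

$$p\notin W:=\operatorname{span}\bigl(Z\cup L(Z)\cup\{b,v\}\bigr). \tag{2.2}$$

*Then there is a finite-dimensional subspace $Z'\supset Z$ with $p\notin Z'$ such that $L'-b$ and $L-b$ give the same answer to $(v,r)$ whenever $L'\in\mathcal A(Y)$ agrees with $L$ on $Z'$.*

*Proof.* Put $z=(I+rL)^{-1}(v+rb)$ and $Z'=Z+\mathbb Rz$. If $L'z=Lz$, both answers equal $z$ when $r>0$, and both equal $Lz-b$ when $r=0$. If $p=w+sz$ with $w\in Z$, then applying $I+rL$ gives
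$$p+rb=w+rLw+s(v+rb),$$
contrary to (2.2). □

We say that an infinite-dimensional Banach space $Y$ has *property* (S) if there are linear projections $S_{m,n}$ on $Y$ with ranges $Y_{m,n}$, vectors $y_{m,n}\in Y_{m,n}$ $(1\le m\le n)$, and constants $c_n\in(0,1]$ and $\gamma>0$ such that:

(S1) $\|S_{m,n}x\|+c_n\|x-S_{m,n}x\|\le\|x\|$ for all $x\in Y$;

(S2) $Y_{m,n+1}\subset Y_{m,n}$ and $Y_{n+1,n+1}\subset Y_{m,n}$;

(S3) no nonzero vector lies in $Y_{m,n}$ for infinitely many pairs $(m,n)$;

(S4) the vectors $u_m:=y_{m,m}$ satisfy $\|u_m\|=1$ and $\|y_{m,n}-u_m\|\le\gamma4^{-m}$.

For the rest of this section, $Y$ has property (S). Let $\mathcal L$ be the class of operators

$$L=\sum_{n=1}^\infty4^{-n}(I+K_n)(I-S_{\mu(n),n}), \tag{2.3}$$

where $\mu(1)=1$, $\mu(n+1)\in\{\mu(n),n+1\}$, and the $K_n$ are linear operators with $\|K_n\|\le c_n/2$. We regard $\mu$ and $\{K_n\}$ as part of the description of $L$. We say that $L$ has *type* $(m,N)$ if $\mu(n)=m$ and $K_n=0$ for all $n>N$.

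The $n$th term of (2.3) has norm at most $3\cdot4^{-n}$, so the sum of the terms after the $n$th has norm at most $4^{-n}$. By (S2), the spaces $Y_{\mu(n),n}$ decrease. The first $n$ terms therefore vanish on $Y_{\mu(n),n}$, and

$$\|Lx\|\le4^{-n}\|x\|,\qquad x\in Y_{\mu(n),n}. \tag{2.4}$$

**Lemma 5.** *Every $L\in\mathcal L$ is accretive and injective. It is compact if all $I-S_{m,n}$ have finite rank.*

*Proof.* Let $j\in J(x)$ and write $S=S_{\mu(n),n}$. By (S1),

$$\langle(I+K_n)(x-Sx),j\rangle\ge\|x\|\Bigl(\|x\|-\|Sx\|-\frac{c_n}2\|x-Sx\|\Bigr)\ge\frac{c_n}2\|x\|\,\|x-Sx\|.$$

Summing over $n$ proves accretivity. It also shows that $Lx=0$ implies $x\in Y_{\mu(n),n}$ for all $n$, and hence $x=0$ by (S3). The last assertion holds because (2.3) converges in norm. □

The following lemma provides a small and a large displacement of the solution, both invisible on a given finite-dimensional subspace.

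**Lemma 6.** *Let $L\in\mathcal L$ have type $(m,N)$, let $Z\subset Y$ be a finite-dimensional subspace, and let $p\in Y\setminus Z$. Then there are $p'\in Y\setminus Z$ and $L'\in\mathcal L$ of some type $(m',N')$, $N'>N$, such that $L'$ has the same first $N$ terms as $L$ and*

$$L'=L\ \text{ on }Z,\qquad L'p'=Lp. \tag{2.5}$$

*Moreover, either one of the following can be required.*

(i) *For a given finite-dimensional subspace $W\supset Z$ and a given $\varepsilon>0$, we have $m'=m$, $p'\notin W$ and $\|p'-p\|<\varepsilon$.*

(ii) *For a given sequence $\{t_n\}$ with $0<t_n\le2^n$, we have $m'>m$ and*

$$p'=p-t_my_{m,m'-1}+t_{m'}u_{m'}. \tag{2.6}$$

*Proof.* Put $V=Z+\mathbb Rp$. The finite-dimensional spaces $V\cap Y_{m,n}$ decrease in $n$ and have trivial intersection. Hence there is $l>N$ such that $I-S_{m,l}$ is injective on $V$. Choose a bounded linear operator $G:Y\to V$ such that
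$$\Pi:=G(I-S_{m,l})$$
is the identity on $V$. Then $\Pi$ is a projection onto $V$ which vanishes on $Y_{m,l}$.

Put $\delta=4^{-l}c_l/(2\|G\|)$. If $H:V\to Y$ is linear and $\|H\|\le\delta$, we may replace $K_l=0$ by $K_l=4^lHG$. This adds $H\Pi$ to the operator and keeps it in $\mathcal L$.

(i) Since $\ker\Pi$ is infinite-dimensional, it contains vectors $w$ of arbitrarily small norm with $p'=p+w\notin W$. Define $H=0$ on $Z$ and $Hp=-Lw$. For small $w$ we have $\|H\|\le\delta$. Then $L'=L+H\Pi$ has type $(m,l)$ and satisfies (2.5).

(ii) For $n\ge l$, let $L^{(n)}$ be obtained from $L$ by setting $\mu(i)=n+1$ for all $i>n$, and put
$$p^{(n)}=p-t_my_{m,n}+t_{n+1}u_{n+1}.$$
By (S2), $p^{(n)}-p\in Y_{m,n}\subset Y_{m,l}$. Thus $\Pi p^{(n)}=p$, and in particular $p^{(n)}\notin Z$. We have $\|L^{(n)}-L\|\le2\cdot4^{-n}$, and (2.4) gives

$$\|L^{(n)}p^{(n)}-Lp\|\le2\cdot4^{-n}\|p\|+4^{-n}\bigl(t_m(1+\gamma)+2^{n+1}\bigr)\longrightarrow0.$$

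Define $H_n=L-L^{(n)}$ on $Z$ and $H_np=Lp-L^{(n)}p^{(n)}$. Since $V$ is finite-dimensional, $\|H_n\|\to0$. Fix $n$ with $\|H_n\|\le\delta$. The $l$th terms of $L^{(n)}$ and $L$ coincide, so $L'=L^{(n)}+H_n\Pi$ belongs to $\mathcal L$. It has type $(n+1,n)$ and satisfies (2.5) with $p'=p^{(n)}$. □

## 3. Main Results

We first show that property (S) defeats every scheme.

**Theorem 1.** *Let $Y$ be a closed subspace of $E$ with property* (S), *and let any scheme on $Y$ be given.*

(a) *For each $\varepsilon\in(0,1)$, there are $L\in\mathcal L$ and $b\in Y$ such that $L-b$ has a unique zero $p$, with $p\ne0$, and the iterates for $L-b$ satisfy*

$$\sup_k\|x_k\|=\infty\qquad\text{or}\qquad\limsup_{k\to\infty}\|x_k\|\le\varepsilon\|p\|. \tag{3.1}$$

*In particular, $\{x_k\}$ does not converge weakly to $p$.*

(b) *There are $L\in\mathcal L$ and $b\in Y$ such that $L-b$ has a unique zero $p$, with $\|p\|\le1$, and the iterates for $L-b$ satisfy $\limsup_k\|x_k-p\|\ge1/4$.*

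*Proof.* For (a), put $t_m=2^m$ and $\theta=\varepsilon/2$. For (b), put $t_m=3/4$ and $\theta=1/2$. Fix $m_0$ with $(2\gamma+2)2^{-m_0}\le1/8$. Let $L_0$ be given by $\mu(n)=\min\{n,m_0\}$ and $K_n=0$, and set

$$N_0=m_0,\qquad p_0=t_{m_0}u_{m_0},\qquad b=L_0p_0,\qquad Z_0=\{0\}.$$

By Lemma 5, $b\ne0$. The argument has four steps.

*Step 1.* We construct operators $L_k\in\mathcal L$ of type $(m_k,N_k)$, increasing finite-dimensional subspaces $Z_k$, points $p_k\notin Z_k$ with $L_kp_k=b$, and answers $a_k$, with the following property:

$(*)$ If $L\in\mathcal A(Y)$ agrees with $L_k$ on $Z_k$, then the scheme run on $L-b$ receives $a_0,\dots,a_{k-1}$ as its first $k$ answers.

Suppose that $L_k,p_k,Z_k$ and $a_0,\dots,a_{k-1}$ are given. These answers determine $x_k$ and $(v_k,r_k)$. Call $k$ a *switching index* if

$$\|x_k\|>\theta t_{m_k}. \tag{3.2}$$

If $k$ is a switching index, modify $(L_k,p_k)$ by Lemma 6(ii) with $Z=Z_k$. Otherwise leave the pair as it is. In both cases, next apply Lemma 6(i) with $Z=Z_k$, tolerance $2^{-k-m_0}$, and

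$$W_k=\operatorname{span}\bigl(Z_k\cup L_k(Z_k)\cup\{b,v_k\}\bigr). \tag{3.3}$$

Call the result $(L_{k+1},p_{k+1})$. Then $L_{k+1}=L_k$ on $Z_k$, $L_{k+1}p_{k+1}=b$ and $p_{k+1}\notin W_k$. Let $a_k$ be the answer of $L_{k+1}-b$ to $(v_k,r_k)$. Lemma 4 supplies a subspace $Z_{k+1}\supset Z_k$ which does not contain $p_{k+1}$ and for which $(*)$ holds.

*Step 2.* We pass to a single operator. The sequence $\{N_k\}$ is strictly increasing, and the first $N_k$ terms of $L_k$ are never changed afterwards. Hence $L_k$ converges in norm to some $L\in\mathcal L$. Since $L=L_k$ on $Z_k$ for every $k$, property $(*)$ shows that $\{x_k\}$ is the sequence of iterates for $L-b$. By Lemma 5, this operator has at most one zero.

*Step 3.* We prove that $q_k:=p_k-t_{m_k}u_{m_k}$ converges. By (2.6) and (S4), a switch from $m$ to $m'$ changes this vector by $t_m(u_m-y_{m,m'-1})$, whose norm is at most $\gamma2^{-m}$. Each value of $m$ is left at most once. Therefore

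$$\sum_{k=0}^\infty\|q_{k+1}-q_k\|\le\sum_{m\ge m_0}\gamma2^{-m}+\sum_{k\ge0}2^{-k-m_0}\le\frac18.$$

As $q_0=0$, we obtain $q_k\to q$ with $\|q\|\le1/8$.

*Step 4.* We locate the zero. Suppose first that there are finitely many switching indices, so that $m_k=m$ for large $k$. Then $p_k\to p:=q+t_mu_m$ and $Lp=b$. Moreover,

$$t_m-\frac18\le\|p\|\le t_m+\frac18,\qquad\limsup_{k\to\infty}\|x_k\|\le\theta t_m.$$

In case (a), this gives the second alternative of (3.1). In case (b), it gives $5/8\le\|p\|\le7/8$ and $\limsup_k\|x_k\|\le3/8$, which proves the claim.

Suppose now that there are infinitely many switching indices, so that $m_k\to\infty$. The function $\mu$ of $L_k$ first takes the value $m_k$ at the index $m_k$. Hence (2.4) yields

$$\|b-L_kq_k\|=t_{m_k}\|L_ku_{m_k}\|\le2^{-m_k}\longrightarrow0.$$

Thus $p:=q$ is the zero of $L-b$, and $0<\|p\|\le1/8$. In case (a), (3.2) shows that $\{x_k\}$ is unbounded. In case (b), it shows that $\|x_k\|>3/8$ infinitely often, and the claim follows again. □

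The next theorem shows that, up to renorming, Theorem 1 applies in every nonreflexive space.

**Theorem 2.** *Every nonreflexive Banach space $E$ has an equivalent norm under which some closed subspace $Y$ has property* (S), *with all $I-S_{m,n}$ of finite rank. If $E$ has a basis, one can take $Y=E$. Consequently, the conclusions of Theorem 1 hold for every scheme on $Y$, with $L$ compact.*

*Proof.* By Lemma 1, there is a closed subspace $Y$ with a basis $\{e_i\}$ that is not boundedly complete, and we can take $Y=E$ if $E$ has a basis. By Lemma 2, it suffices to renorm $Y$.

*Step 1.* We define the projections. Choose a divergent series $\sum a_ie_i$ with bounded partial sums. There are $\eta>0$ and $0=i_0<i_1<\cdots$ such that the blocks
$$d_n=\sum_{i_{n-1}<i\le i_n}a_ie_i$$
satisfy $\|d_n\|\ge\eta$. Let $P_n$ be the basis projection onto the first $i_n$ vectors. Put $Q_n=I-P_n$ and $s_n=d_1+\dots+d_n$, with $P_0=0$ and $s_0=0$.

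By the Hahn–Banach theorem, there is a bounded sequence of functionals $d_n^*$ with $d_n^*(d_n)=1$ and $d_n^*=d_n^*(P_n-P_{n-1})$. Note that $d_n^*(x)\to0$ for each $x\in Y$. Let $M\ge1$ bound all the numbers $\|Q_n\|$, $\|d_n^*\|$ and $\|s_n-s_m\|$. For $1\le m\le n$, define

$$w_{m,n}=d_m+4^{-m}(s_n-s_m),\qquad S_{m,n}x=d_m^*(x)w_{m,n}+Q_nx. \tag{3.4}$$

Then $I-S_{m,n}$ has finite rank. We have $d_m^*S_{m,n}=d_m^*$ and $w_{m,n}+Q_nw_{m,n'}=w_{m,\max\{n,n'\}}$. Hence

$$S_{m,n}S_{m,n'}=S_{m,\max\{n,n'\}}. \tag{3.5}$$

So $S_{m,n}$ is a projection. Its range is $Y_{m,n}=\mathbb Rw_{m,n}+Q_nY$, and (S2) follows.

To check (S3), let $x\in Y_{m,n}$ for infinitely many pairs. If the first indices of these pairs are unbounded, then $P_{m-1}x=0$ for arbitrarily large $m$, so $x=0$. Otherwise one $m$ occurs with arbitrarily large $n>m$, and for these $n$ we have $d_n^*(x)=4^{-m}d_m^*(x)$. This forces $d_m^*(x)=0$. Then $P_nx=0$ for these $n$, and again $x=0$.

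*Step 2.* We describe the effect of one projection. For $x\ne0$, put

$$\lambda(x)=\min\{n:P_nx\ne0\},\qquad\tau(x)=\sup_{l\ge\lambda(x)}\|Q_lx\|,$$

and set $\lambda(0)=\infty$, $\tau(0)=0$. We claim that $x'=S_{m,n}x$ has the following properties:

(F1) $\lambda(x')\ge\max\{\lambda(x),m\}$;

(F2) if $x'\ne x$, then $n\ge\lambda(x)$; if in addition $\lambda(x')=\lambda(x)$, then $m=\lambda(x)$;

(F3) $\sup_l|d_l^*(x')|\le\sup_l|d_l^*(x)|$;

(F4) $\tau(x')\le\tau(x)+4^{-m}M|d_m^*(x)|$.

Indeed, $P_{m-1}x'=0$ in all cases. If $m<\lambda(x)$, then $x'=Q_nx$. This vector equals $x$ when $n<\lambda(x)$, and satisfies $\lambda(x')>\lambda(x)$ when $n\geq\lambda(x)$. This proves (F1) and (F2). Each $d_l^*(x')$ is one of $0$, $d_m^*(x)$, $4^{-m}d_m^*(x)$ and $d_l^*(x)$, which gives (F3). Finally, let $l\ge\lambda(x')$. Then $l\ge m$ and $l\ge\lambda(x)$, and

$$Q_lx'=d_m^*(x)Q_lw_{m,n}+Q_{\max\{l,n\}}x,\qquad\|Q_lw_{m,n}\|\le4^{-m}M.$$

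This gives (F4).

*Step 3.* A *path from $x$* is a finite sequence $z_0=x$, $z_i=S_{m_i,n_i}z_{i-1}$ $(1\le i\le k)$, where $k\ge0$. Its $i$th step is *proper* if $z_i\ne z_{i-1}$. We prove that every path satisfies

$$\|z_k\|\le4M^2\|x\|. \tag{3.6}$$

We may assume that the path is a shortest one from $x$ to $z_k$ and that $k\ge1$. Then all steps are proper, and $m_{i+1}\ne m_i$ by (3.5).

Call step $i$ *active* if $d_{m_i}^*(z_{i-1})\ne0$. For such a step, $\lambda(z_i)=m_i$. Suppose that two active steps $i<h$ have $m_i=m_h=m$. Then $\lambda(z_i)=\lambda(z_{i+1})=m$ by (F1), and (F2) gives $m_{i+1}=m$, a contradiction. So the active steps have distinct first indices. By (F3) and (F4),

$$\tau(z_{k-1})\le M\|x\|+M^2\|x\|\sum_{m\ge1}4^{-m}\le2M^2\|x\|.$$

The last step is proper, so $n_k\ge\lambda(z_{k-1})$. Since $\|w_{m,n}\|\le2M$, (3.4) and (F3) now give $\|z_k\|\le2M^2\|x\|+\tau(z_{k-1})$. This proves (3.6).

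*Step 4.* We prove that, for each $n$, any path has at most $2n$ proper steps with $n_i=n$. By (F2), such a step starts at a point with $\lambda\le n$. Since $\lambda$ is nondecreasing along the path, at most $n$ of these steps increase it.

Each of the remaining ones applies $S_{m,n}$, where $m\le n$ is the current value of $\lambda$. Afterwards the point lies in $Y_{m,n}$. As long as $\lambda$ stays equal to $m$, all proper steps have the form $S_{m,n'}$, and these preserve $Y_{m,n}$ by (3.5). Hence each $m\le n$ accounts for at most one of the remaining steps.

*Step 5.* We define the norm by

$$|x|=\sup\Bigl\{\|z_k\|+\sum_{i=1}^k2^{-n_i}\|z_i-z_{i-1}\|\Bigr\}, \tag{3.7}$$

where the supremum is over all paths from $x$. This is a supremum of seminorms. By Steps 3 and 4,

$$\|x\|\le|x|\le4M^2\Bigl(1+2\sum_{n\ge1}2n\,2^{-n}\Bigr)\|x\|=36M^2\|x\|.$$

Restricting (3.7) to paths whose first step is $S_{m,n}$, we get

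$$|x|\ge|S_{m,n}x|+2^{-n}\|x-S_{m,n}x\|.$$

Thus (S1) holds for $|\cdot|$ with $c_n=2^{-n}/(36M^2)$. Finally, (S4) holds with $y_{m,n}=w_{m,n}/|d_m|$ and $\gamma=36M^3/\eta$. □

We can now answer the Question for the family of all equivalent norms.

**Theorem 3.** *For a real Banach space $E$, the following are equivalent.*

(a) *$E$ is reflexive.*

(b) *On each nonempty closed convex set $C\subset E$ there is a scheme whose iterates converge strongly to a zero of $A$ whenever $A$ is admissible on $C$ for some equivalent norm.*

(c) *For each equivalent norm and each closed subspace $Y$, there is a scheme on $Y$ whose iterates converge weakly to the zero of $L-b$ whenever $L\in\mathcal A(Y)$ is compact and injective and $b\in R(L)$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Theorem 2. For completeness we derive (b) from (a), using a convex semigroup of mappings in the manner of Bruck [19].

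Let $G_1,G_2,\dots$ list all expressions built from $I$ by the operations $G\mapsto J_1G$ and $(G,G')\mapsto(G+G')/2$. Let $A$ be admissible on $C$ for an equivalent norm $|\cdot|$. The $G_i$ then define $|\cdot|$-nonexpansive self-mappings of $C$ which fix the zeros of $A$, and this family is closed under composition. Put

$$\rho_k(v)=\max_{i\le k}\|G_iv-v\|,\qquad\rho(v)=\sup_k\rho_k(v).$$

For $v\in C$, the closure of $\{G_iv:i\geq1\}$ is bounded, convex and $J_1$-invariant. By Lemma 3 it contains a zero $p$. Since $|G_iw-w|\le2|w-p|$ for all $w\in C$, it follows that $\inf_i\rho(G_iv)=0$.

Fix $w_0\in C$. For $h\ge1$, let $w_h=G_iw_{h-1}$, where $i$ is the least index with $\rho(G_iw_{h-1})\le2^{-h}$. Both $\|w_{h+1}-w_h\|$ and $\|J_1w_h-w_h\|$ are at most $2^{-h}$, so $w_h$ converges to a zero.

Define $w_h^k$ in the same way with $\rho_k$ in place of $\rho$. Each search terminates, so $w_k^k$ is found with finitely many evaluations of $J_1$. An index rejected by $\rho$ is rejected by $\rho_k$ for large $k$, and an index accepted by $\rho$ is accepted by every $\rho_k$. By induction on $h$, we get $w_h^k=w_h$ for all large $k$. For such $k\ge h$, the point $w_k^k$ has the form $G_iw_h$, so $\|w_k^k-w_h\|\le2^{-h}$. Hence $\{w_k^k\}$ converges to the same zero. The procedure does not refer to $|\cdot|$, and (b) follows. □

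In several classical spaces the given norm already defeats every scheme. The decreasing weights in the next proof are in the spirit of Goebel and Kuczumow [20].

**Corollary 1.** *Let $E$ contain an isometric copy of $\ell^1$; for instance, let $E$ be $\ell^1$, $L^1[0,1]$, $C[0,1]$ or $\ell^\infty$. Then, in its given norm, $E$ has a closed subspace $Y$ for which the conclusions of Theorem 1 hold.*

*Proof.* Let $Y$ consist of the arrays $x=(x_{m,i})_{1\le m\le i}$ with absolutely summable rows and

$$\|x\|=\sum_m\nu_m(x)<\infty,\qquad\nu_m(x)=\Bigl|\sum_ix_{m,i}\Bigr|+4^{-m}\sum_i\Bigl(1+\frac1i\Bigr)|x_{m,i}|.$$

Listing the row sums and the weighted entries identifies $Y$ isometrically with a closed subspace of $\ell^1$.

Let $S_{m,n}$ leave the rows $h>n$ unchanged and erase the rows $h\le n$ with $h\ne m$. In row $m$, let it add the entries with $i<n$ to the entry with $i=n$ and then replace them by zeros. These are projections. The range $Y_{m,n}$ consists of the arrays whose rows $h\le n$, $h\neq m$, vanish and whose row $m$ is supported in $i\ge n$. This gives (S2) and (S3).

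Put $\alpha=\sum_{h\le n,\,h\ne m}\nu_h(x)$ and $\beta=4^{-m}\sum_{i<n}|x_{m,i}|$. The sum of row $m$ is preserved, and $1/i-1/n\ge n^{-2}$ for $i<n$. Hence

$$\|x\|-\|S_{m,n}x\|\ge\alpha+n^{-2}\beta,\qquad\|x-S_{m,n}x\|\le\alpha+4\beta.$$

So (S1) holds with $c_n=1/(4n^2)$. If $e_{m,n}$ denote the unit arrays, then (S4) holds with $y_{m,n}=e_{m,n}/\|e_{m,m}\|$ and $\gamma=4$. □

In $c_0$, a variant of the argument gives operators on the whole space.

**Theorem 4.** *Let $c_0$ carry its usual norm. For every scheme on $c_0$, there are a compact $L\in\mathcal A(c_0)$ and $b\in R(L)$ such that the iterates for the $m$-accretive operator $L-b$ do not converge weakly to any of its zeros.*

*Proof.* Write coordinates as $x(i)$, $i\ge0$, and let $e_i$ be the unit vectors. Let $\mathcal M$ be the class of operators $L:\ell^\infty\to c_0$ of the form

$$(Lx)(0)=0,\qquad(Lx)(i)=\sigma_i\bigl(x(i)-g_i(x)\bigr),\quad i\ge1, \tag{3.8}$$

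where $0<\sigma_i\to0$ and each $g_i\in\ell^1$ is finitely supported with $\|g_i\|<1/2$. On $c_0$, such an operator is compact. It is also accretive, as one sees at a coordinate where $|x(i)|=\|x\|$. Moreover,

$$x\in\ell^\infty,\quad Lx=0,\quad x(0)=0\quad\Longrightarrow\quad x=0, \tag{3.9}$$

because these conditions give $\|x\|\le\|x\|/2$.

Put $b=e_1/2$. A *position* is a quadruple $(L,p,y,Z)$ such that:

- $L\in\mathcal M$, and all its functionals $g_i$ are supported in one finite set;
- $Z\subset c_0$ is a finite-dimensional subspace;
- $p\in c_0\setminus Z$, $p(0)\in\{0,1\}$ and $Lp=b$;
- $y\in\ell^\infty$, $Ly=0$, $y(0)=1$, and $y(i)$ equals a constant $\alpha>0$ for large $i$.

An initial position is given by $\sigma_i=2^{-i}$, $g_i(x)=x(0)/4$, $p=e_1$, $y=(1,\frac14,\frac14,\dots)$ and $Z=\{0\}$. In any position the sum $Z+\mathbb Rp+\mathbb Ry$ is direct, since $y\notin c_0$. The vector $q=p-p(0)y$ satisfies $Lq=b$ and $\operatorname{dist}(q,c_0)\le\alpha$.

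*Step 1.* We give a substitute for Lemma 6(i). Let $W\supset Z$ be finite-dimensional. Choose a finitely supported functional $\phi$ which vanishes on $Z+\mathbb Ry$ and has $\phi(p)=1$. Choose a large $i$ outside the supports of $\phi$ and of all $g_h$, with $e_i\notin W$. Replace $p$ by $p+\varepsilon e_i$ and $g_i$ by $g_i+\varepsilon\phi$. For all small $\varepsilon>0$, this is a position whose new point $p$ lies outside $W$. The operator is unchanged on $Z$, and $q$ moves by $\varepsilon$.

*Step 2.* We give a substitute for Lemma 6(ii), which changes $p(0)$ to $1-p(0)$. Put $\hat p=p+(1-2p(0))y$, and let $z_1,\dots,z_d$ be a basis of $Z$. Choose finitely supported functionals $\phi_1,\dots,\phi_{d+2}$ biorthogonal to $z_1,\dots,z_d,\hat p,y$. Take $n$ beyond the supports of all $\phi_h$ and $g_i$, and take $0<\alpha'\le\alpha/2$.

Let $p'$ and $y'$ agree with $\hat p$ and $y$ at the coordinates $i\le n$, and put $p'(i)=0$, $y'(i)=\alpha'$ for $i>n$. Write

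$$(\xi_1,\dots,\xi_{d+2})=(z_1,\dots,z_d,p',y'),\qquad(\zeta_1,\dots,\zeta_{d+2})=(Lz_1,\dots,Lz_d,b,0).$$

The $\phi_h$ are biorthogonal to the $\xi_h$, so $p'\notin Z$. Define $L'$ by keeping the rows $i\le n$ of $L$ and setting, for $i>n$,

$$\sigma_i'=2^{-i}+\max_h|\zeta_h(i)|^{1/2},\qquad g_i'=\sum_h\Bigl(\xi_h(i)-\frac{\zeta_h(i)}{\sigma_i'}\Bigr)\phi_h.$$

Then $L'\xi_h=\zeta_h$ for all $h$. The vectors $z_h$ and $\zeta_h$ lie in $c_0$. Hence, for large $n$ and small $\alpha'$, all $\|g_i'\|$ are less than $1/2$ and $\|L'-L\|$ is as small as we wish. Thus $(L',p',y',Z)$ is a position with $L'=L$ on $Z$. The new vector $q'$ agrees with $q$ at the coordinates $i\le n$, so $\|q'-q\|\le3\alpha$ for large $n$.

*Step 3.* We run the scheme as in Step 1 of Theorem 1. At time $k$ we switch, using Step 2, exactly when $|x_k(0)-p_k(0)|<1/3$. We then apply Step 1 with the space (3.3) and $\varepsilon\le2^{-k}$, and enlarge $Z_k$ by Lemma 4. We arrange that only rows with index greater than $k$ are changed and that $\|L_{k+1}-L_k\|\le2^{-k}$.

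Each row is eventually constant, and $L_k$ converges in norm. The norm of row $i$ in (3.8) lies between $\sigma_i/2$ and $3\sigma_i/2$, so the limit $L$ still has $\sigma_i\to0$ and belongs to $\mathcal M$. As before, $\{x_k\}$ is the sequence of iterates for $L-b$. Also $q_k$ converges in $\ell^\infty$ to some $q$ with $Lq=b$.

If there are infinitely many switches, then $\alpha_k\to0$, so $q\in c_0$ is a zero. But $x_k(0)$ is infinitely often below $1/3$ and infinitely often above $2/3$, so $\{x_k\}$ has no weak limit.

Otherwise $y_k$ is eventually a fixed vector $y\notin c_0$ with $Ly=0$, and $p_k$ converges to a zero $p\in c_0$. By (3.9), every zero $x\in c_0$ satisfies $x-p=(x(0)-p(0))y$, and hence $x=p$. Since $|x_k(0)-p(0)|\ge1/3$ for large $k$, the iterates do not converge weakly to $p$. □

**Remark 1.** (1) The equivalence of (a) and (c) in Theorem 3 does not depend on [14]. If $Y$ is reflexive, $L\in\mathcal A(Y)$ is injective and $Lp=b$, the mean ergodic theorem gives $J_rv-p=(I+rL)^{-1}(v-p)\to0$ as $r\to\infty$. So, for these equations, either the resolvents themselves converge under every equivalent norm, or there is an equivalent norm under which no scheme converges on all of them.

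(2) An evaluation of $T=J_1$ is a query. Hence the negative results also cover every deterministic iteration that seeks a fixed point of a nonexpansive mapping from its values, even when the mapping is affine.

**Remark 2.** (1) The renorming in Theorem 2 cannot be omitted. Lin [21] found an equivalent norm on $\ell^1$ with the fixed point property. The procedure in the proof of Theorem 3 converges for all operators that are admissible for that norm.

(2) The norms in our examples are not smooth. By Theorem 3(b), lack of smoothness alone does not prevent the existence of a convergent scheme. We do not know whether the same impossibility occurs for some uniformly Gâteaux differentiable norm. Randomized schemes are also not covered by our results.
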